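# LTL with Future Discounting on Probabilistic Systems: Undecidable Thresholds and a Characterization of Optimal Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakagawa and Hasuo solved near-optimal scheduling for *LTL with future discounting* on Kripke structures and asked what happens on probabilistic systems. We answer this for expected truth values and rational exponential discounting.

First, the optimal values of formulas on finite Markov decision processes (MDPs) are exactly the reals in $[0,1]$ that can be approximated within $2^{-m}$ in time $2^{\mathrm{poly}(m)}$. For a fixed formula, near-optimal scheduling with margin $\varepsilon$ takes time quasi-polynomial in $1/\varepsilon$. For some fixed formula and MDP it provably cannot be done in time polynomial in $1/\varepsilon$. On Kripke structures and Markov chains, time polynomial in $\log(1/\varepsilon)$ suffices for every fixed formula.

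Second, the margin cannot be dropped. Threshold model checking of Markov chains is undecidable, for a fixed formula without the average operator, whenever "until" is available at two different rates. The ordinary until counts as rate $1$. With a single rate, values are exactly computable, even on MDPs and with averaging.

## 1 Introduction

A quantitative specification says how well a system behaves. In *LTL with future discounting*, due to Almagor, Boker and Kupferman [2], a formula has a truth value in $[0,1]$, and delay lowers that value. The formula $\mathsf F_{1/2}\,ok$ is worth $2^{-i}$ if $ok$ first holds after $i$ steps. Discounted and ordinary operators can be nested: $\mathsf G(err\to\mathsf F_{1/2}\,ok)$ measures the slowest recovery along an execution.

On Kripke structures the threshold problem for this logic is decidable, and it becomes undecidable when the average operator $\oplus$ is added [2]. Nakagawa and Hasuo [17] showed that a *margin* restores decidability: an $\varepsilon$-optimal path can be computed even in the presence of $\oplus$.

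Errors and delays are often random. Accordingly, [17] closes by proposing threshold model checking for Markov chains and MDPs, and near-optimal scheduling for MDPs. We settle the expected-value versions of these problems.

**Our Contribution: The Optimal Values of MDPs.** All discounting below is exponential, with rational factors. Our main theorem (Thm. 4.1) says which numbers a scheduling algorithm has to approximate.

> A real in $[0,1]$ is the optimal expected value of some formula on some finite MDP if and only if it can be approximated within $2^{-m}$ in time $2^{\mathrm{poly}(m)}$.

The discount factor $1/2$ and the ordinary LTL operators realize all these numbers. Other factors and $\oplus$ add none. Thus $\pi/4$, $e-2$ and every algebraic number in $[0,1]$ are optimal values.

The theorem also determines the cost of a margin, without any complexity-theoretic assumption. In the following table the formula is fixed, and the degrees of the polynomials depend on it.

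| System | Values | Dependence of time on $\varepsilon=2^{-m}$ |
|---|---|---|
| Kripke structure | rational | $\mathrm{poly}(m)$ |
| Markov chain | polynomial-time computable | $\mathrm{poly}(m)$ |
| MDP | exactly the exponential-time reals in $[0,1]$ | $2^{\mathrm{poly}(m)}$; no single degree works for all formulas |

**When a Margin Is Unavoidable.** On Markov chains, undecidability does not need $\oplus$. Regard the ordinary until as having rate $1$. We show that the threshold problem is decidable exactly when only one rate is allowed (Thm. 5.1). In particular it is undecidable for the logic of [2] with any one discount factor.

**Related Work.** We group the closest results by topic.

- *Quantitative logics on probabilistic systems.* Discounted CTL is studied in [13]. Almagor and Kupferman [3] optimize expected values for LTL with quality operators and no discounting. Our MDP algorithm ends with their method.
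- *Purely discounted LTL.* Alur et al. [4] discount every temporal operator. For one common factor they construct reward machines, and they leave synthesis for several factors open. We extend their positive result to $\oplus$ by a different proof. With any two factors, we show that even comparing the value of a given Markov chain with a threshold is undecidable.
- *Undecidability.* Encoding counters by offsets against an unknown period comes from parametric verification [5, 6], and is applied to Markov chains in [9]. In those logics one formula can bound a distance from both sides. Here we obtain the second bound from linearity of expectation. A related passage from pointwise comparisons to expectations appears for weighted automata in [16].
- *Lower bounds and realization theorems.* Simulating alternation on MDPs goes back at least to [12]. Letting two rare events race is an idea of Freivalds [14], used for interactive proofs in [11]. The form of our main theorem is modeled on the characterization of entropies by Hochman and Meyerovitch [15].

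**Organization of the Paper.** In §2 we define the logic and the problems. In §3 we construct small automata and derive the upper bounds. The main theorem is proved in §4, and threshold problems are classified in §5. We conclude in §6. The longer proofs are in Appendix A.

**Notations and Terminologies.** $AP$ is a finite set of atomic propositions and $\Sigma=2^{AP}$. A *computation* is a word $\pi=\pi_0\pi_1\ldots\in\Sigma^\omega$, and $\pi^i$ is its suffix from position $i$. A minimum over an empty index set is omitted.

## 2 The Logic, and Its Problems on Probabilistic Systems

**Definition 2.1** (the logic [2]). A *rate* is a rational $\lambda\in(0,1]$. For a set $\Lambda$ of rates, the formulas of $\mathrm{LTL}[\Lambda,\oplus]$ are
$$\varphi::=\mathtt{True}\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\oplus\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U_\lambda\,\varphi\qquad(p\in AP,\ \lambda\in\Lambda).$$
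The fragment without $\oplus$ is $\mathrm{LTL}[\Lambda]$.

The truth value $[\![\pi,\varphi]\!]$ is $1$ for $\mathtt{True}$. For $p$ it is $1$ if $p\in\pi_0$, and $0$ otherwise. The connectives $\neg,\wedge,\oplus$ are interpreted by $1-x$, $\min\{x,y\}$ and $(x+y)/2$. Finally, $[\![\pi,\mathsf X\varphi]\!]=[\![\pi^1,\varphi]\!]$ and
$$[\![\pi,\varphi_1\,\mathsf U_\lambda\,\varphi_2]\!]=\sup_i\ \min\Big\{\lambda^i[\![\pi^i,\varphi_2]\!],\ \min_{j<i}\lambda^j[\![\pi^j,\varphi_1]\!]\Big\}.\tag{1}$$

We write $\mathsf U=\mathsf U_1$, $\mathsf F_\lambda\varphi=\mathtt{True}\,\mathsf U_\lambda\,\varphi$, $\mathsf F=\mathsf F_1$ and $\mathsf G=\neg\mathsf F\neg$. An unqualified "formula" may use all rates and $\oplus$. This is the logic $\mathrm{LTL}^{\mathrm{disc}}[\mathcal D_{\exp},\{\oplus\}]$ of [17].

**Definition 2.2** (systems). An *MDP* $\mathcal M$ has finitely many states labeled by $\Sigma$ and a rational initial distribution. Each state has a finite nonempty set of *actions*, which are rational distributions on states. It is a *Markov chain* if each state has one action. It is a *Kripke structure* if all its distributions are point masses.

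A *scheduler* $\sigma$ chooses actions depending on the history, possibly at random. We put
$$\mathrm{val}(\mathcal M,\varphi)=\sup_\sigma\ \mathbb E^\sigma\big[[\![\pi,\varphi]\!]\big].$$

**Definition 2.3** (problems). The *threshold problem* asks whether $\mathrm{val}(\mathcal M,\varphi)>v$, for a given rational $v$. *Near-optimal scheduling* asks for a finite-memory scheduler, given by explicit tables, whose expected value is at least $\mathrm{val}(\mathcal M,\varphi)-2^{-m}$.

A real $x$ is an *exponential-time real* if some algorithm, given $m$, outputs a rational within $2^{-m}$ of $x$ in time $2^{\mathrm{poly}(m)}$.

## 3 Small Automata for a Given Margin

We use the event horizon of [2, 17] and, as in [1], states that assign a value to each subformula. The point is that a fixed formula needs only polynomially many values at precision $2^{-m}$.

**Definition 3.1** (rounded semantics). Fix a formula $\varphi$ of length $|\varphi|$ and let $\delta=2^{-m}/|\varphi|$. Put $\mathrm{cut}(x)=x$ if $x\ge\delta$, and $\mathrm{cut}(x)=0$ otherwise. The *rounded value* $[\![\pi,\psi]\!]_m$ of a subformula $\psi$ is defined as in Def. 2.1, except that $\mathrm{cut}$ is applied to the right-hand side of (1) when $\lambda<1$.

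We define finite sets $V_\psi$ that contain the rounded values. Let $V_1,V_2$ be the sets for the immediate subformulas of $\psi$.

| Outermost symbol of $\psi$ | $V_\psi$ |
|---|---|
| $\mathtt{True}$, $p$ | $\{0,1\}$ |
| $\neg$ | $1-V_1$ |
| $\mathsf X$ | $V_1$ |
| $\wedge$, $\mathsf U$ | $V_1\cup V_2$ |
| $\oplus$ | $(V_1+V_2)/2$ |
| $\mathsf U_\lambda$ with $\lambda<1$ | $\{0\}\cup\{\lambda^iv : v\in V_1\cup V_2,\ i\in\mathbb N,\ \lambda^i\ge\delta\}$ |

A Büchi automaton is *unambiguous* if each word has at most one accepting run.

**Proposition 3.2.** *Fix $\varphi$. For every $\pi$, the number $[\![\pi,\varphi]\!]_m$ belongs to $V_\varphi$ and is within $2^{-m}$ of $[\![\pi,\varphi]\!]$. In time $\mathrm{poly}(m)$ one can compute $V_\varphi$ and, for each $v\in V_\varphi$, an unambiguous Büchi automaton $\mathcal A_v$ for $\{\pi:[\![\pi,\varphi]\!]_m=v\}$.*

**Theorem 3.3** (upper bounds). *Fix $\varphi$. Given $\mathcal M$ and $m$, one can approximate $\mathrm{val}(\mathcal M,\varphi)$ within $2^{-m}$, and solve near-optimal scheduling,*

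1. *in time $\mathrm{poly}(|\mathcal M|,m)$ for Kripke structures and Markov chains;*
2. *in time $\mathrm{poly}(|\mathcal M|)\cdot2^{\mathrm{poly}(m)}$ for MDPs.*

The proofs are in Appendices A.1 and A.2.

**Remark 3.4.** Drop the condition $\lambda^i\ge\delta$ from the table. By induction, the resulting sets are compact sets of rationals that contain all the exact truth values. Hence the value of a Kripke structure is always rational.

## 4 The Optimal Values of MDPs

**Theorem 4.1** (main theorem). *For $x\in[0,1]$ the following are equivalent.*

1. *$x$ is an exponential-time real.*
2. *$x=\mathrm{val}(\mathcal M,\varphi)$ for some MDP $\mathcal M$ and some $\varphi\in\mathrm{LTL}[\{\frac12,1\}]$.*
3. *$x=\mathrm{val}(\mathcal M,\varphi)$ for some MDP $\mathcal M$ and some formula $\varphi$, with any rates and $\oplus$.*

The implication from 2 to 3 is trivial, and Thm. 3.3 gives the one from 3 to 1. The remaining implication rests on the following construction.

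**Proposition 4.2.** *Let $L\subseteq\{3,4,\ldots\}$, with "$n\in L$" decidable in time $2^{\mathrm{poly}(n)}$. There are an MDP $\mathcal M_L$ and a formula $\chi_L\in\mathrm{LTL}[\{\frac12,1\}]$ such that*
$$\mathrm{val}(\mathcal M_L,\chi_L)=\frac{49}{144}+\frac13\sum_{n\in L}4^{-n}.$$

The idea is that chance picks $n$, and the scheduler earns a small reward for proving $n\in L$. The proof may be extremely long, so the formula must check it while discounting only $O(n)$ steps at a time. Moreover, an exact value requires that cheating never pays, although a single lie is unlikely to be noticed.

### 4.1 Construction of $\mathcal M_L$

Alternating linear space equals deterministic time $2^{O(N)}$ [10]. So, for some $k\ge2$, there is a one-tape alternating machine with binary choices that behaves as follows. It starts on a blank tape of $N=(n-1)^k$ cells with marked end cells, never leaves the tape, and accepts if and only if $n\in L$.

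We may assume that all its branches halt after the same number $D=D(n)\ge2$ of steps. To arrange this, simulate each step by a fixed number of full sweeps, and idle until a counter on an extra track overflows.

Configurations are strings in which one symbol carries the state. A *window* is a symbol together with its two neighbors, padded at the tape ends. Under the choice $\beta\in\{0,1\}$, the next symbol of a cell with window $\omega$ is a function $\mathrm{next}_\beta(\omega)$.

A *block of index $l$* is a word in $a_l\,\square^*\,b_l\,\square^*\,c_l$. Its *width* is the distance from $a_l$ to $c_l$, and its *digit* is the distance from $a_l$ to $b_l$. A *record* is a header letter followed by blocks of indices $1,\ldots,k$. Its *address* is its tuple of digits. If all widths are $n$, addresses range over $\{1,\ldots,n-1\}^k$.

**Definition 4.3** (the MDP $\mathcal M_L$). The MDP emits one letter per step and has five sinks $o_0,\ldots,o_4$. Letters and sinks are marked by propositions of the same names.

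1. *Opening.* It emits $a_1b_1\square$. It then chooses between $\square$ and $c_1$ by a fair coin until $c_1$ appears. This block has width $n\ge3$ with probability $2^{-(n-2)}$.

2. *Decision.* The scheduler *quits* or *plays*. Quitting leads to $o_1,o_2,o_0$ with probabilities $\frac13,\frac16,\frac12$.

3. *Trials.* A play is a sequence of trials, each of the form $C_0\,C_1Q_1\,C_2Q_2\ldots$. Each $C_t$ is a sequence of records, called *cells*, written entirely by the scheduler. A cell's header holds a window, the parity of $t$, and whether $t=0$. The finite control ensures that the windows describe a configuration of some length, the initial one if $t=0$. Before $C_t$, for $t\ge1$, a bit $\beta$ is chosen: by the scheduler if $C_{t-1}$ is existential, and by a fair coin if it is universal.

4. *Queries.* $Q_t$ is a record whose header holds the parity of $t$. In each of its blocks, until $b_l$ appears, the scheduler has two actions.
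   - *Force* emits $b_lc_l$.
   - *Toss* emits $\square$ or $b_l$ by a fair coin. After a tossed $b_l$, the scheduler emits one or more $\square$ and then $c_l$.

   After the record, the scheduler picks a window $\omega$, and the *claim* $(\omega,\mathrm{next}_\beta(\omega))$ is emitted. The query is *lucky* if all $k$ blocks were forced and one more fair coin shows heads.

5. *End of a trial.* After $Q_t$, the trial continues if $C_t$ is not halting. If $C_t$ is rejecting, the MDP moves to $o_0$. If $C_t$ is accepting and every query of this trial was lucky, the play *finishes*: it moves to $o_3,o_4$ with probabilities $\frac23,\frac13$. In the remaining case a new trial starts.

Finally we take the product with a counter modulo $3$, so that position $i$ also carries a proposition $\mathit{clk}_{i\bmod3}$.

**Definition 4.4** (valid path). A path is *valid* if it finishes, all its blocks have the width $n$ of the opening block, and the following hold.

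- **(C1)** Each $C_t$ lists all addresses in lexicographic order.
- **(C2)** If $Q_t$ has address $z$ and claim $(\omega,a)$, then cell $z$ of $C_{t-1}$ has window $\omega$ and cell $z$ of $C_t$ has middle symbol $a$.

### 4.2 Construction of $\chi_L$

For a propositional formula $\alpha$, write
$$\langle\alpha\rangle\theta=\neg\alpha\ \mathsf U\ (\alpha\wedge\theta),\qquad[\alpha]\theta=\neg\alpha\ \mathsf U_{1/2}\ (\alpha\wedge\theta).$$
Both evaluate $\theta$ at the first position where $\alpha$ holds. The second also multiplies the result by $2^{-d}$, where $d$ is the distance to that position. In particular, for $d=0,1,2$, the formula
$$\kappa_d=\bigvee_{r<3}\big(\mathit{clk}_r\wedge[\mathit{clk}_{(r+d)\bmod3}]\mathtt{True}\big)$$
has constant value $2^{-d}$.

Suppose that all widths are $n$, and put $\tau=2^{-(n+1)}$. Consider a record with address $z$. Let $z'$ be the address of the next record whose header satisfies $\alpha$. For $e\in\{-1,0,1\}$ we have the following *tests*, evaluated at the header of the first record:
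$$\begin{aligned}
\langle a_l\rangle[b_l]\langle\alpha\rangle\langle b_l\rangle[c_l]\kappa_{1-e}&\quad\text{has value}\quad\tau\cdot2^{\,e-(z_l-z'_l)},\\
\langle b_l\rangle[c_l]\langle\alpha\rangle\langle a_l\rangle[b_l]\kappa_{1-e}&\quad\text{has value}\quad\tau\cdot2^{\,e-(z'_l-z_l)}.
\end{aligned}\tag{2}$$
They express $z_l-z'_l\le e$ and $z'_l-z_l\le e$: the value is at least $\tau$ if the inequality holds, and at most $\tau/2$ otherwise.

Appendix A.3 expresses (C1) and (C2) by a formula $\mathit{Check}$, to be evaluated at every cell header. It is a positive Boolean combination of tests and ordinary LTL formulas. Let $\mathit{cell}$ mark cell headers, and put
$$\begin{aligned}
\varphi&=\mathsf G(\neg\mathit{cell}\vee\mathit{Check})\wedge\bigwedge_l\mathsf G(\neg a_l\vee[c_l]\kappa_1),\\
\psi&=\bigvee_l\mathsf F(a_l\wedge[c_l]\kappa_1),\\
\chi_L&=\mathsf Fo_1\vee(\mathsf Fo_2\wedge[c_1]\kappa_1)\vee(\mathsf Fo_3\wedge\varphi)\vee(\mathsf Fo_4\wedge\neg\psi).
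\end{aligned}$$
The formula $\varphi$ penalizes long blocks and $\neg\psi$ penalizes short ones. The scheduler learns which of them counts only after its last move.

**Lemma 4.5.** *Condition on the opening width $n$. Quitting has expected value $\frac13+\frac\tau6$. Playing has expected value at most $\frac13+\frac\tau3\Pr(\text{valid})$, with equality if $\Pr(\text{valid})=1$.*

**Lemma 4.6.** *Condition on $n$ and on the decision to play. If $n\in L$, some scheduler achieves $\Pr(\text{valid})=1$. If $n\notin L$, every scheduler has $\Pr(\text{valid})\le\frac12$.*

These are proved in Appendices A.3 and A.4.

*Proof of Prop. 4.2.* By the two lemmas, the optimal value given $n$ is $\frac13+\frac\tau3$ if $n\in L$, and $\frac13+\frac\tau6$ otherwise. Since $2^{-(n-2)}\tau/6=4^{-n}/3$,
$$\mathrm{val}(\mathcal M_L,\chi_L)=\frac13+\frac13\sum_{n\ge3}4^{-n}+\frac13\sum_{n\in L}4^{-n}.$$
The first sum is $1/48$. ∎

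### 4.3 From Languages to Reals

*Proof of Thm. 4.1.* It remains to derive 2 from 1. The cases $x=0,1$ are trivial. Otherwise choose rationals $p,r$ with $0<p\le\min\{x,1-x\}$ and $|x-r|\le p/480$. Then $y=30(x-r)/p$ is an exponential-time real with $|y|\le1/16$.

We expand $y$ with redundant digits. Compute integers $A_n$ with $|4^ny-A_n|\le1$ in time $2^{\mathrm{poly}(n)}$, taking $A_2=0$. The integers $d_n=A_n-4A_{n-1}$ lie in $[-5,5]$, and $y=\sum_{n\ge3}d_n4^{-n}$.

For $j=-4,\ldots,5$ let $L_j=\{n\ge3:d_n\ge j\}$. Each $n$ belongs to exactly $d_n+5$ of these ten sets. By Prop. 4.2, the mean of the ten corresponding values is
$$\frac{49}{144}+\frac1{30}\Big(y+\frac5{48}\Big)=\frac{11}{32}+\frac y{30}.$$

Let $q=r-11p/32$. Our choices give $q\ge0$ and $p+q\le1$. Form an MDP that starts in each $\mathcal M_{L_j}$ with probability $p/10$, in a sink worth $1$ with probability $q$, and otherwise in a sink worth $0$. Fresh propositions identify the component, and a guarded disjunction selects its formula. The value is $p(11/32+y/30)+q=x$. ∎

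**Corollary 4.7** (unconditional lower bound). *For every $c\ge1$ there are a fixed MDP and a fixed formula of $\mathrm{LTL}[\{\frac12,1\}]$ for which no deterministic algorithm approximates the value within $2^{-m}$, or solves near-optimal scheduling, in time $2^{O(m^c)}$. In particular, time polynomial in $1/\varepsilon$ does not suffice.*

*Proof.* The usual time-hierarchy diagonalization gives a set $L$ that is decidable in time $2^{\mathrm{poly}(n)}$ but not in time $2^{O(n^c)}$. Take $\mathcal M_L$ and $\chi_L$, and let $s=\sum_{i\in L}4^{-i}$.

The number $4^ns$ is an integer plus a remainder in $[0,\frac13]$, and the integer is odd exactly when $n\in L$. Approximating the value within $2^{-(2n+5)}$ determines $4^ns$ within $\frac18$, and so decides whether $n\in L$. This proves the first claim.

An explicit near-optimal scheduler induces a Markov chain of polynomially related size. Evaluating that chain by Thm. 3.3(1) approximates the value, which proves the second claim. ∎

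## 5 Threshold Problems

**Theorem 5.1** (classification). *Let $\Lambda$ be a nonempty set of rates.*

1. *If $|\Lambda|\ge2$, there is a fixed $\chi\in\mathrm{LTL}[\Lambda]$ for which it is undecidable whether a given Markov chain $\mathcal M$ has $\mathrm{val}(\mathcal M,\chi)>\frac12$. The same holds on Kripke structures for a fixed formula with one outermost $\oplus$.*
2. *If $|\Lambda|=1$, then for every MDP $\mathcal M$ and every $\varphi\in\mathrm{LTL}[\Lambda,\oplus]$ the value is rational. The value and an optimal finite-memory scheduler can be computed.*

### 5.1 Two Rates

Fix $\lambda<\mu$ in $\Lambda$ and let $\rho=\lambda/\mu$. Take a deterministic two-counter machine that starts with zero counters and makes at least one step. We describe its runs by finite words over propositions $t_i,s_i,s'_i$ for $i=0,1,2$.

**Definition 5.2** (the language $R$). A word of $R$ is a sequence of *rounds*, one for each instruction executed, subject to the following rules.

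- Each $t_i$ holds exactly once in a round, and $t_0$ holds at its first position. The distance from $t_0$ to $t_i$ is the *displayed value* of counter $i$.
- The first round has the initial instruction and displays zeros. Later instructions follow the program, with zero tests answered by the displayed values. The last round has the halting instruction.
- In a round other than the last, let $d_i\in\{-1,0,1\}$ be the change that the instruction prescribes for counter $i$, and let $d_0=0$. Then $s_i$ holds $2+d_i$ steps after $t_i$, and $s'_i$ holds one step later. Both positions lie inside the round. These propositions hold nowhere else.

The language $R$ is effectively regular, because a zero test only asks whether $t_i$ and $t_0$ coincide. A *gap* is the distance from an occurrence of $s_i$ to the next occurrence of $t_i$.

**Lemma 5.3.** *The machine halts if and only if some word of $R$ has all its gaps equal.*

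*Proof.* If all gaps equal $g$, then from one round to the next $t_0$ advances by $g+2$ and $t_i$ advances by $g+2+d_i$. So the displayed values change as prescribed, and the word describes a halting run. Conversely, a halting run can be laid out in this way with any $g$ that exceeds all its counter values by at least $2$. ∎

*Proof of Thm. 5.1(1).* Define
$$\theta_i=\mathsf F_\lambda(t_i\wedge\mathsf F_\mu\,\mathit{end}),\qquad
\varphi=\Big(\bigwedge_i(\neg s'_i\vee\theta_i)\Big)\ \mathsf U_\mu\ \mathit{end},\qquad
\psi=\mathsf F_\mu\bigvee_i(s_i\wedge\theta_i).$$
Consider $\pi=w\{\mathit{end}\}^\omega$, where $w\in R$ has length $T$. Suppose that the next $t_i$ after position $j$ is at distance $d$. Since $\lambda<\mu$, this nearest occurrence determines the value of $\theta_i$, and
$$\mu^j[\![\pi^j,\theta_i]\!]=\mu^j\lambda^d\mu^{T-j-d}=\mu^T\rho^d.$$
Writing $g_{\max}$ and $g_{\min}$ for the largest and smallest gaps, we get
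$$[\![\pi,\varphi]\!]=\mu^T\rho^{\,g_{\max}-1},\qquad[\![\pi,\psi]\!]=\mu^T\rho^{\,g_{\min}}.$$
Hence $[\![\pi,\varphi]\!]>[\![\pi,\psi]\!]$ exactly when all gaps are equal.

If $R$ is empty, the machine does not halt. Otherwise take a deterministic automaton for $R$ with useless states removed. Walk through it at random, with the option of moving from a final state to a sink labeled $\mathit{end}$. This Markov chain reaches the sink almost surely. The words it emits before the sink with positive probability are exactly those of $R$.

Let $\mathcal M$ consist of two copies of this chain, each entered with probability $\frac12$. Label one copy with a fresh proposition $h$, and put
$$\chi=\big(h\wedge(\varphi\vee\psi)\big)\vee(\neg h\wedge\neg\psi).$$
By linearity of expectation,
$$\mathrm{val}(\mathcal M,\chi)=\frac12+\frac12\,\mathbb E\Big[\max\big\{0,\ [\![\pi,\varphi]\!]-[\![\pi,\psi]\!]\big\}\Big].$$
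By Lem. 5.3, this exceeds $\frac12$ exactly when the machine halts.

For Kripke structures, take one copy, make its choices nondeterministic, and use $\varphi\oplus\neg\psi$. The first letter is the same in all words of $R$, so one initial state suffices. On paths that avoid the sink, $\varphi$ has value $0$. So the value again exceeds $\frac12$ exactly when the machine halts. ∎

**Remark 5.4.** Using $\neg\chi$, the non-strict threshold problem on Markov chains is undecidable as well. For $\mu<1$, the formula $\chi$ has no undiscounted operator and so belongs to the logic of [4]. For $\mu=1$, the proof also works with any strictly decreasing discounting function $\eta$ in place of $i\mapsto\lambda^i$. The two values are then $\eta(g_{\max}-1)$ and $\eta(g_{\min})$.

### 5.2 One Rate

With a single rate $\lambda<1$, every truth value is a sum of boundedly many terms $c\lambda^j$, where each $j$ is a position in the computation. A finite automaton can compare such sums. This leads to the following result, proved in Appendix A.5.

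**Proposition 5.5.** *Let $\lambda<1$ and $\varphi\in\mathrm{LTL}[\{\lambda\},\oplus]$. One can compute a rational $c$ and a deterministic finite automaton with rational transition rewards such that*
$$[\![\pi,\varphi]\!]=c+\sum_{n\ge0}\lambda^nr_n$$
*for every $\pi$, where $r_0,r_1,\ldots$ are the rewards along the run on $\pi$.*

*Proof of Thm. 5.1(2).* If $\Lambda=\{1\}$, no rounding occurs in Def. 3.1, so the algorithm of Thm. 3.3 is exact (cf. [3]). Otherwise take the product of $\mathcal M$ with the automaton of Prop. 5.5. This is a finite discounted MDP with rational data. Linear programming gives its rational value and an optimal memoryless scheduler [19]. ∎

## 6 Conclusions and Future Work

For a fixed formula, a small margin is cheap when the system has only nondeterminism or only probability. With both, the optimal values fill out the exponential-time reals in $[0,1]$. Exact thresholds are undecidable already on Markov chains once two rates are mixed.

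**Values of Markov Chains.** By Thm. 3.3 these are polynomial-time computable. We do not know an exact description of them, nor whether $\oplus$ enlarges the class.

**Worst-Case Values.** We have treated expectations only. The variant proposed in [17], which takes the worst value outside a null set, is not addressed by our reductions, since they depend on linearity of expectation.

## A Omitted Proofs

### A.1 Proof of Prop. 3.2

Every connective is nonexpansive in the supremum norm, and each cut adds an error below $\delta$. So the total error is at most $|\varphi|\delta=2^{-m}$.

Membership in $V_\psi$ follows by induction, because the supremum in (1) is attained. For $\lambda=1$ it ranges over a finite set, and for $\lambda<1$ its terms tend to $0$. When $\lambda<1$, only $O(m)$ exponents $i$ satisfy $\lambda^i\ge\delta$. Hence each $V_\psi$ consists of $\mathrm{poly}(m)$ rationals of $O(m)$ bits.

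A state $q$ assigns a value $q(\psi)\in V_\psi$ to each subformula. There are $\mathrm{poly}(m)$ states. There is a transition from $q$ to $q'$ on the letter $a$ if:

- $q$ agrees with $a$ on atoms and respects $\mathtt{True},\neg,\wedge,\oplus$;
- $q(\mathsf X\psi)=q'(\psi)$;
- for $\psi=\psi_1\,\mathsf U_\lambda\,\psi_2$, we have $q(\psi)=\max\{q(\psi_2),\min\{q(\psi_1),\lambda q'(\psi)\}\}$, with $\mathrm{cut}$ applied to the right-hand side if $\lambda<1$.

A run is accepting if, for each undiscounted $\psi_1\,\mathsf U\,\psi_2$, it has $q(\psi_1\,\mathsf U\,\psi_2)=q(\psi_2)$ infinitely often.

We claim that the unique accepting run on $\pi$ is $q_i(\psi)=[\![\pi^i,\psi]\!]_m$. In the induction on $\psi$, only until needs an argument. Let $a_i,b_i$ be the rounded values of $\psi_1,\psi_2$ at position $i$, and let $u_i$ be the value assigned to $\psi$.

*Case $\lambda<1$.* The map $\mathrm{cut}$ commutes with binary $\min$ and $\max$, and $\mathrm{cut}(\lambda^j\mathrm{cut}(x))=\mathrm{cut}(\lambda^jx)$. So the rounded values satisfy the transition equation. Moreover, every solution satisfies
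$$\mathrm{cut}(\lambda^ju_i)=\max\big\{\mathrm{cut}(\lambda^jb_i),\ \min\{\mathrm{cut}(\lambda^ja_i),\ \mathrm{cut}(\lambda^{j+1}u_{i+1})\}\big\}.$$
The last term vanishes once $\lambda^{j+1}<\delta$. Unrolling therefore determines $u_i=\mathrm{cut}(u_i)$.

*Case $\lambda=1$.* Unrolling shows that every solution is at least the rounded value. If $u_j=b_j$ for some $j\ge i$, unrolling up to $j$ gives the reverse inequality at $i$. So an accepting solution is correct.

Conversely, suppose that the correct solution has $u_i>b_i$ for all large $i$. Then eventually $u_i\le u_{i+1}$, so $u_i$ becomes a constant $u$. The later $b_i$ lie below $u$ and in a finite set, which contradicts (1). So the correct solution is accepting.

For $\mathcal A_v$, take the states with $q(\varphi)=v$ as initial. Merging the acceptance conditions with the usual deterministic counter preserves unambiguity. ∎

### A.2 Proof of Thm. 3.3

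Apply Prop. 3.2 with $m+1$. It suffices to optimize the expected rounded value exactly.

For a Kripke structure, find the largest $v$ for which the product with $\mathcal A_v$ has an accepting lasso, and follow that lasso. For a Markov chain, compute $\sum_vv\cdot\Pr(\mathcal A_v\text{ accepts})$. The acceptance probability of an unambiguous Büchi automaton on a Markov chain is computable in polynomial time [8].

For an MDP we follow [3]. Convert each $\mathcal A_v$ into a deterministic parity automaton with $2^{\mathrm{poly}(m)}$ states and $\mathrm{poly}(m)$ priorities [18]. The product of $\mathcal M$ with all these automata has size $|\mathcal M|\cdot2^{\mathrm{poly}(m)}$.

Let $W_v$ be the set of product states from which the $v$-th parity condition can be met almost surely. Let $r(s)$ be the largest $v$ with $s\in W_v$, or $0$ if there is none. Let $x(s)$ be the value of the problem in which one may stop at any state and collect $r$. These objects, and finite-memory schedulers attaining them, are computable in time polynomial in the product by end-component analysis and linear programming [7].

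Following an optimal stopping scheduler, and then meeting the corresponding parity condition, achieves at least $x$.

Conversely, under any scheduler $x(s_i)$ is a bounded supermartingale. Almost surely, the states and actions used infinitely often form an end component. If the rounded value of the path is $v$, this component lies in $W_v$, so $\lim_ix(s_i)\ge v$. Hence no scheduler achieves more than $x$. ∎

### A.3 Proof of Lem. 4.5

We first define $\mathit{Check}$. We need its meaning only on finished paths whose widths all equal $n$. On these, the statements $z_l=1$ and $z_l=n-1$ say that two markers are adjacent, so they are ordinary LTL properties.

For (C1), the first and last cells of a configuration are recognizable from their windows. Require their addresses to be $(1,\ldots,1)$ and $(n-1,\ldots,n-1)$. At every cell but the last, with $z'$ the next address, require
$$\bigvee_l\Big(\bigwedge_{i<l}z'_i=z_i\ \wedge\ z'_l=z_l+1\ \wedge\bigwedge_{i>l}(z_i=n-1\wedge z'_i=1)\Big).$$
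Each equation relating $z$ to $z'$ is a conjunction of two tests (2).

For (C2), a cell of $C_t$ is concerned by $Q_t$ if $t\ge1$, and by $Q_{t+1}$ if it exists. Each is the next query of its parity within the trial. For each parity, ordinary LTL can therefore say that the next query of that parity concerns this cell and that its claim conflicts with the cell's header. In that case require the two addresses to differ:
$$\bigvee_l\big(z_l-z'_l\le-1\ \vee\ z'_l-z_l\le-1\big).$$

$\mathit{Check}$ is the conjunction of these requirements. Tests occur in it only positively, so its value is at least $\tau$ when the requirements hold, and at most $\tau/2$ otherwise.

Now consider any finished path, and write $\varphi,\psi$ for the values of these formulas on it. They do not depend on the final choice between $o_3$ and $o_4$. Averaged over that choice, the value of $\chi_L$ is
$$\tfrac23\varphi+\tfrac13(1-\psi)=\tfrac13+\tfrac13(2\varphi-\psi).$$
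If $w$ is the least block width, then $\psi=2^{-(w+1)}$. There are three cases.

- The path is valid. Then $\varphi=\psi=\tau$, and the average is $\frac13+\frac\tau3$.
- The widths are not all equal. Then some width is at least $w+1$, so $\varphi\le\psi/2$.
- All widths equal $n$, but (C1) or (C2) fails. Then $\varphi\le\tau/2=\psi/2$.

In the last two cases the average is at most $\frac13$. A play that does not finish has value $0$. This proves the claim about playing. Quitting gives $\frac13\cdot1+\frac16\cdot\tau$. ∎

### A.4 Proof of Lem. 4.6

Call a scheduler *disciplined* if it always produces blocks of width $n$ and lists addresses as in (C1). In a query block, this means tossing at distances $1,\ldots,n-2$ until $b_l$ appears, and forcing at distance $n-1$ if it has not appeared.

Any departure from discipline rules out validity, whatever happens later. So it suffices to consider disciplined schedulers.

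Under such a scheduler, each query digit is drawn independently of the past. It equals $i\le n-2$ with probability $2^{-i}$, and $n-1$ with probability $2^{-(n-2)}$. Put $\gamma=2^{-k(n-2)}\le\frac12$. Then every address is queried with probability at least $\gamma$, and each query is lucky with probability exactly $\gamma/2$.

*Suppose $n\in L$.* The scheduler follows a winning existential strategy, writes correct configurations and makes true claims. Every trial accepts, and finishes the play with probability $(\gamma/2)^D>0$. So the path is almost surely valid.

*Suppose $n\notin L$.* Say that a trial *fails* if it rejects or violates (C2). A *lie* is a $C_t$ that is not the successor of $C_{t-1}$ under the chosen bit. Condition on any history at the start of a trial. Let $e$ be the probability that the trial contains a lie, and $r$ the probability that it contains no lie and rejects.

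Fix a universal strategy that forces rejection. With probability at least $2^{-D}$, the universal coins agree with it until the first lie or the end of the trial. Therefore
$$e+r\ge2^{-D}.\tag{3}$$

After the first lie, the next query hits an incorrect cell with probability at least $\gamma$. Every claim then violates (C2). Hence
$$\Pr(\text{the trial fails})\ge\gamma e+r\ge\gamma(e+r).$$

To finish the play, a trial with a lie needs the query after its first lie to be lucky. A trial without lies needs $D$ lucky queries. Using $\gamma^D\le\gamma/2$ and (3),
$$\Pr(\text{the trial finishes the play})\le\frac\gamma2e+\Big(\frac\gamma2\Big)^D\le\frac\gamma2\big(e+2^{-D}\big)\le\gamma(e+r).$$

So each trial is at least as likely to fail as to finish the play. Sum this inequality over all histories at which a trial starts with no earlier failure, weighted by their probabilities. We obtain
$$\Pr(\text{valid})\le\Pr(\text{some trial fails})\le1-\Pr(\text{valid}).\qquad∎$$

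### A.5 Proof of Prop. 5.5

We use monadic second-order logic (MSO) on $\omega$-words [20]. It is decidable and effectively equivalent to Büchi automata. For each quantifier rank there are finitely many types, and the type of a concatenation is determined by the types of its factors. Elements of $\mathbb N\cup\{\infty\}$ are coded by sets of size at most one, and $\lambda^\infty=0$.

For rationals $c_1,\ldots,c_\ell$ and $\mathbf j\in(\mathbb N\cup\{\infty\})^\ell$, put
$$S(\mathbf j)=\sum_ic_i\lambda^{j_i},\qquad d_n(\mathbf j)=\lambda^{-n}\sum_{i:\,j_i<n}c_i\lambda^{j_i},\qquad C=\sum_i|c_i|.$$

**Sublemma A.1.** *For fixed coefficients, each bounded interval contains only finitely many of the numbers $d_n(\mathbf j)$. The relation $S(\mathbf j)>0$ is effectively MSO-definable.*

*Proof.* We have $d_0=0$ and $d_{n+1}=(d_n+\sum_{j_i=n}c_i)/\lambda$. At most $\ell$ steps add anything. Between these steps the value is zero or grows geometrically in absolute value. So, as long as the sequence stays in a given bounded interval, it stays in a computable finite set.

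For $n\le n'$ we have $|\lambda^{n'-n}d_{n'}-d_n|\le C$. Thus $|d_{n'}|\le B$ implies $|d_n|\le B+C$ for all $n\le n'$. The first claim follows.

We also have $|\lambda^{-n}S-d_n|\le C$. A finite automaton can store $d_n$ until $|d_n|>C$, and at that moment $S$ has the sign of $d_n$. If this never happens then $S=0$, because $d_n=\lambda^{-n}S$ for large $n$. ∎

**Sublemma A.2.** *For each $\psi\in\mathrm{LTL}[\{\lambda\},\oplus]$ one can compute coefficients and an MSO-definable function $\mathbf j(\pi,n)$ such that $\lambda^n[\![\pi^n,\psi]\!]=S(\mathbf j(\pi,n))$.*

*Proof.* We use induction on $\psi$. Atoms and $\mathtt{True}$ use one term, at position $n$ or $\infty$. Negation subtracts from $\lambda^n$. For $\oplus$, concatenate the two coefficient lists and halve them. For $\mathsf X$, evaluate at $n+1$ and divide the coefficients by $\lambda$.

For $\wedge$, concatenate the lists and compare the two sums by Sublem. A.1. Keep the positions of the smaller sum, or of the first in case of a tie, and set the others to $\infty$.

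For until, let $A_i$ and $B_i$ be the sums for the two operands at position $i$. The required number is
$$\sup_{i\ge n}\ \min\Big\{B_i,\ \min_{n\le h<i}A_h\Big\}.$$
Since $B_i\to0$, the supremum is attained and equals some $A_h$ or $B_h$. Using the definable comparisons, MSO can select the first such sum and output its positions. ∎

Let $f(\pi)=[\![\pi,\varphi]\!]=S(\mathbf j(\pi,0))$, and fix $\pi_*=\emptyset^\omega$. For a finite word $u$, define
$$R_u(\pi)=\lambda^{-|u|}\big(f(u\pi)-f(u\pi_*)\big).$$

*The functions $R_u$ are uniformly bounded.* Suppose two computations agree on their first $N$ letters. By induction on $\psi$, their values of $\lambda^n[\![\pi^n,\psi]\!]$ differ by at most $\lambda^{N-x}$ for every $n$, where $x$ is the number of occurrences of $\mathsf X$ in $\psi$. Hence $|R_u|\le\lambda^{-|\varphi|}$.

*There are finitely many of them.* Let $r$ be the quantifier rank of the formula defining $\mathbf j(\cdot,0)$, and consider types of rank $r+\ell$. Split
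$$\lambda^{-|u|}f(u\pi)=d(u,\pi)+b(u,\pi)$$
into the terms whose positions lie in $u$ and those whose positions lie in $\pi$.

If $u'$ has the same type as $u$, the positions marked in $u$ can be matched in $u'$ so as to preserve the rank-$r$ type. Since $\mathbf j$ is unique, the positions marked in $\pi$ are then the same for $u'\pi$ as for $u\pi$. So $b(u,\pi)$ depends on $u$ only through its type. Symmetrically, $d(u,\pi)$ depends on $\pi$ only through its type.

As $|b|\le C$, the differences $d(u,\pi)-d(u,\pi_*)$ are uniformly bounded. By Sublem. A.1, applied to the coefficients $c_1,\ldots,c_\ell,-c_1,\ldots,-c_\ell$, they lie in a finite set. So $R_u$ is determined by the type of $u$ and by a map from the finitely many types of $\pi$ into this finite set.

*They form the required automaton.* We have $R_{ua}(\pi)=(R_u(a\pi)-R_u(a\pi_*))/\lambda$, so $R_u$ and $a$ determine $R_{ua}$. Give this transition the reward $R_u(a\pi_*)$. Since
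$$f(ua\pi_*)-f(u\pi_*)=\lambda^{|u|}R_u(a\pi_*)$$
and $f$ is continuous, telescoping gives the formula of Prop. 5.5 with $c=f(\pi_*)$.

Finally, each $R_u$ is effectively a sum of the form $S$ with MSO-definable positions in $\pi$. Terms lying in $u$ are handled by a finite case distinction, and constants are terms at position $0$. Hence the rewards and $c$ are computable rationals, and equality of $R_u$ and $R_{u'}$ is decidable by Sublem. A.1. Exploring the states from the empty word therefore terminates and constructs the automaton. ∎
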